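# Speculative Sampling under a Deadline: Zero-Error Capacity and Latency Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative sampling produces exact samples from a target language model, but its number of target calls is random. Khisti et al. showed that two drafts can make the acceptance of one token certain even when the draft and target differ. We determine what can be guaranteed for a whole text. Each call scores $K$ strings, and on each segment of the text the ratio of target to draft probability lies in a known interval. We prove that the largest asymptotic number of segments per call that an exact sampler can deliver with probability one is

$$\min_{\alpha>0}\frac{C_\alpha}{D_\alpha},\qquad C_\alpha=\frac{\alpha}{\alpha-1}\sum_{k=1}^K\log\frac{k}{k-1+1/\alpha},$$

where $D_\alpha$ is the Rényi divergence of the extremal binary pair. The converse covers all adaptive drafting and verification strategies. We also find the optimal growth rate of every exponential moment of the latency, and the exact probability of meeting any deadline for one segment. If next-token probabilities agree within a factor $e^{\pm\varepsilon}$, one draft per call guarantees $(1+o(1))\varepsilon^{-1}\log(1/\varepsilon)$ tokens per call, and this is optimal. Standard speculative sampling may deliver only about $2/\varepsilon$ on average.

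## 1 Introduction

Autoregressive generation spends one pass of a large model on every token. Speculative sampling (Leviathan et al., 2023; Chen et al., 2023) lets a small draft model propose a continuation, scores it with one target call, and keeps a random prefix so that the output has the target law. Multi-draft schemes score $K$ continuations per call (Sun et al., 2023). Their speed is measured on average, and an individual run may gain almost nothing.

Khisti et al. (2025) found an exception. With two drafts from $p$, a token with law $q$ can be accepted with probability one exactly when $q(S)\ge p(S)^2$ for every set $S$. Exactness and a guaranteed speedup are therefore compatible. This raises the question that we answer: *how few calls suffice to generate a whole text exactly, on every run?*

Applying the one-token condition to successive blocks gives no speedup for $K=1$, and it turns out to lose an unbounded factor for every fixed $K$. Our sampler instead links different calls. Each call makes a random amount of progress, and the sampler reuses that amount as the random seed which decides how difficult a later block will be. Slow calls lead to easy blocks and fast calls lead to hard ones, in proportions that leave the output law unchanged.

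### 1.1 Main Contributions

- We extend the subset bound on acceptance probability to $R$ adaptive calls. For one segment of any length, we attain it exactly (Theorem 1).
- We determine the zero-error capacity, meaning the best speed achievable with probability one, for every $K$ (Theorem 2).
- We determine the optimal rate of every exponential moment of the number of calls (Theorem 3).
- Under a per-token bound on the likelihood ratio, we find the first two terms of the optimal guaranteed speed (Corollary 1).

## 2 Background and Related Work

Sun et al. (2023) cast token-level selection as optimal transport. Khisti et al. (2025) decomposed the optimal rule and proved that for $K=2$ its acceptance probability is $1+\min_S\{q(S)-p(S)^K\}$. Hu et al. (2025) proved this for all $K$.

For sequences, block verification maximizes the expected accepted length of one draft (Sun et al., 2025). Thomas et al. (2026) give a linear program for one call with $K$ drafts, and Lin et al. (2026) give a multi-draft block verifier. Limits on expected speed appear in Yin et al. (2024), Kobus and Gündüz (2025), Pankratov and Alistarh (2025), and Pan (2026). These results concern one call or average performance. We know of no earlier characterization of the worst-case number of calls or of its exponential moments.

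Several of our tools are borrowed. The scan in Appendix A is block verification with its underlying uniform variable made explicit. It is a discrete form of the decomposition of a martingale at its maximum (Williams, 1974; Nikeghbali and Yor, 2006), and its prefix probabilities resemble those of Lin et al. Restarting from the best candidate resembles nested sampling (Skilling, 2006). The reduction to a binary pair follows Kairouz et al. (2015). Exponential moments as a coding cost go back to Campbell (1965). Ratios of Rényi divergences also govern the comparison of repeated independent experiments (Mu et al., 2021), although adaptive calls are not of that form.

## 3 Sequence-Level Guarantees: Theoretical Analysis

Let $\Omega$ be a finite vocabulary. A text consists of $N$ segments of $J$ tokens each. We write $p$ for the draft model and $q$ for the target. Logarithms are natural.

Fix $0<a<1<b$. The pair $(p,q)$ is *admissible* if

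$$a\,p(s\mid v)\le q(s\mid v)\le b\,p(s\mid v)\tag{1}$$

for every segment $s$ and every context $v$ made of whole segments. For example, if $J=1$ and the logits differ by at most $\varepsilon/2$, then (1) holds with $a=e^{-\varepsilon}$ and $b=e^{\varepsilon}$.

**Definition 1 (Valid sampler).** A sampler knows $p,a,b$. In one *call* it submits any $K$ strings and receives $q(\cdot\mid v)$ for every prefix $v$ of each. It is *valid* if, for every admissible pair, its output has law $q$ and every proper prefix of the output has been evaluated. We write $T$ for its number of calls.

Dropping the last requirement would save at most one call. Strings may be chosen adaptively and need not be samples of $p$.

**Problem 1.** Optimize the following quantities over valid samplers, in the worst case over $\Omega$, $J$ and admissible $(p,q)$:

- $P_N^\star(R)$, the largest probability of the event $T\le R$;
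- $R_N^\star(\gamma)$, the smallest value of $\gamma^{-1}\log\mathbb E e^{\gamma T}$, for $0<\gamma<\infty$;
- $R_N^\star(\infty)$, the smallest $R$ for which $T\le R$ can hold with probability one.

Taking the worst case over $J$ makes the answers independent of how finely segments are tokenized. Corollary 1 treats $J=1$.

The answers involve two objects. The first is the binary pair

$$P=\mathrm{Ber}(x),\quad Q=\mathrm{Ber}(y),\qquad x=\frac{1-a}{b-a},\quad y=bx.$$

Its likelihood ratio is $w(1)=b$, $w(0)=a$. For a bit string $z$, put $w(z)=\prod_i w(z_i)$. Let $A_k$ be the set of bit strings with at least $k$ ones.

The second is the maximum $\Lambda$ of $K$ independent standard exponential variables. Let $L_R$ be the sum of $R$ independent copies of $\Lambda$, and put

$$\kappa(t)=\log\mathbb E e^{t\Lambda}=\sum_{k=1}^K\log\frac{k}{k-t},\qquad t<1.$$

With $\alpha=1/(1-t)$, define

$$C(t)=C_\alpha=\frac{\kappa(t)}t,\qquad D(t)=D_\alpha=\frac{\log\big(xb^\alpha+(1-x)a^\alpha\big)}{\alpha-1}.$$

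Both are positive and are extended continuously to $t=0$.

**Theorem 1 (Probability of meeting a deadline).** For all $N,K,R\ge1$,

$$P^\star_N(R)\le\min_{0\le k\le N}\left\{Q^N(A_k^c)+\Pr\left(L_R\ge\log\frac1{P^N(A_k)}\right)\right\}.\tag{2}$$

Equality holds for $N=1$. In particular, one segment can always be generated in $R$ calls if and only if $\Pr(L_R\ge\log(1/x))\ge y$.

For $R=1$, the expression in braces is $1+Q^N(S)-P^N(S)^K$ with $S=A_k^c$, which is the token-level expression. The proof is in Appendix B.

**Example 1.** Let $a=1/2$ and $b=2$, so that $x=1/3$ and $y=2/3$. One call with two drafts finishes a segment with worst-case probability $8/9$. Two calls with one draft always suffice, however long the segment is, because $(1+\log3)/3>2/3$.

Our main result concerns long texts.

**Theorem 2 (Zero-error capacity).** For every $K\ge1$,

$$\lim_{N\to\infty}\frac{N}{R_N^\star(\infty)}=\min_{\alpha>0}\frac{C_\alpha}{D_\alpha}.$$

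Moreover, $R_N^\star(\infty)\ge ND_\alpha/C_\alpha$ for every $N$ and $\alpha$.

The minimum is attained because the ratio tends to infinity at both ends. The next theorem replaces the hard deadline by an exponential penalty.

**Theorem 3 (Exponential moments of latency).** For $0<\gamma<\infty$, put $t_\gamma=t/(1+\kappa(t)/\gamma)$. Then

$$\lim_{N\to\infty}\frac{R_N^\star(\gamma)}N=r^\star(\gamma):=\sup_{t<1:\ \kappa(t)>-\gamma}\frac{D(t_\gamma)}{C(t)}.$$

Theorem 2 is the case $\gamma=\infty$, with $t_\infty=t$, and we prove the two together in Appendix C. Markov's inequality gives samplers with $\Pr(T>rN)\le e^{-\gamma N(r-r^\star(\gamma))+o(N)}$.

**Corollary 1 (Per-token bounds).** Restrict to $J=1$, $a=e^{-\varepsilon}$ and $b=e^{\varepsilon}$, with $0<\varepsilon<1$. On long texts, the optimal guaranteed number of tokens per call is at least

$$\frac{\log(1/\varepsilon)+\log\log(1/\varepsilon)}{\varepsilon}.$$

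As $\varepsilon\to0$ with $K$ fixed, it exceeds this value by at most $(\log(4K)+o(1))/\varepsilon$.

One might hope that closeness on average would improve the guarantees. It does not.

**Proposition 1.** Fix $\eta>0$ and promise, in addition to (1), that all conditional segment laws are within total variation distance $\eta$. The probability-one criterion of Theorem 1 and all of Theorem 2 are unchanged.

Both statements are proved in Appendix D.

## 4 Speculative Sampling with Recycled Gains

Call a pair $(\mu,\nu)$ of laws on strings *accessible* if $\nu\ll\mu$ and one call suffices for the following. From a given prefix, we draw $K$ independent $\mu$-continuations. We then compute the $\mu$-probability and the likelihood ratio $W(v)=\nu(v)/\mu(v)$ at all their prefixes and at the children of those prefixes. The pair $(p,q)$ is accessible.

**Labels.** Append a bit $Z_i$ to segment $i$. Under the extended draft law $\tilde p$, tokens follow $p$, and $Z_i=1$ with probability $(\varrho_i-a)/(b-a)$, where $\varrho_i$ is the likelihood ratio of that segment.

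Since $\varrho_i$ has conditional mean one, $Z_i$ has law $P$ and is independent of all earlier segments and bits. Given the tokens, the bits are independent and $w(Z_i)$ has mean $\varrho_i$. Hence

$$w(Z)\,\tilde p\ \text{ has token marginal }q.\tag{3}$$

For any density $h$ relative to $P^N$, the pair $(\tilde p,h(Z)\tilde p)$ is accessible. Its likelihood ratio at $v$ is $\mathbb E[h(Z)\mid v]$. Here the current bit has conditional mean $(\varrho-a)/(b-a)$, where $\varrho$ is the ratio of the partial segment, and later bits are independent with law $P$. The same construction applies to any accessible pair satisfying (1).

The sampler rests on three lemmas.

**Lemma 1 (One call).** For an accessible pair, one call produces a prefix and a number with the law of $\Lambda$, called its *gain*. Given the gain, the prefix is a $\nu$-sample stopped when $\log W$ first exceeds the gain, or at the end of the string.

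**Lemma 2 (Finishing).** Let $(\mu,\nu)$ be accessible with $a\mu\le\nu\le b\mu$, and let $R\ge1$. There is an exact sampler for $\nu$ that outputs one of its drafts and satisfies

$$\Pr(T>R)\le\big(y-\Pr(L_R\ge\log(1/x))\big)_+.$$

**Lemma 3 (Matching difficulty to gain).** Let $0<\gamma\le\infty$ and $r>r^\star(\gamma)$. For all large $n$, the following exist.

1. A mixture $w=\sum_{k=0}^n\pi_kh_k$ of strictly positive densities relative to $P^n$. Here $h_0\equiv1$, and $\ell_k=\log\max h_k$ is strictly increasing in $k$.
2. A bounded stopping time $\sigma$ for a sequence of independent gains, with $\gamma^{-1}\log\mathbb Ee^{\gamma\sigma}\le nr+O(\log n)$. If $\gamma=\infty$, then $\sigma=\lceil nr\rceil$.
3. An index $\tau$ with law $\pi$, computed from $L_\sigma$ and an independent coin, such that $\ell_\tau\le L_\sigma$ almost surely.

**Algorithm 1.** Split the text into $N'=\lfloor N/n\rfloor$ blocks of $n$ segments and a remainder. Start with an empty committed prefix. For $i=1,\dots,N'$:

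1. Consider strings that end with block $i-1$. Use the target $h_{\tau_1}\cdots h_{\tau_{i-1}}\tilde p$, where each factor acts on the bits of its own block.
2. Repeatedly apply Lemma 1, conditionally on the committed prefix, and commit the result. If nothing is left to commit, simulate the gain. Stop after $\sigma$ gains.
3. Compute $\tau_i$ from these gains by Lemma 3. We say that block $i$ is now *released*.

Finally, use Lemma 2 to sample everything not yet committed, with density $w$ on the remainder. Erase the bits.

The mixture identity makes the output exact. The inequality $\ell_\tau\le L_\sigma$ says that a stage never releases more work than its calls were able to perform. The unfinished work therefore stays bounded on every run.

## 5 Numerical Results

The table evaluates Theorem 2 for $a=e^{-\varepsilon}$ and $b=e^{\varepsilon}$, with one token per segment. The baselines are evaluated on the product pair built from $(P,Q)$. Standard speculative sampling with unlimited draft length averages $1/\tanh(\varepsilon/2)$ tokens per call. Certain acceptance of an $m$-token block from $K$ independent drafts requires $e^{m\varepsilon}\le K$, and we add one bonus token.

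| Tokens per call | $\varepsilon=0.5$ | $\varepsilon=0.1$ | $\varepsilon=0.02$ |
|---|---|---|---|
| Standard speculative sampling, average | 4.1 | 20.0 | 100 |
| Certain block acceptance, $K=2$, at most | 2 | 7 | 35 |
| Algorithm 1, $K=1$, guaranteed | 5.2 | 45.1 | 321 |
| Algorithm 1, $K=2$, guaranteed | 6.9 | 53.5 | 361 |

These are rounded limits for long texts, and we report no experiments on trained models. Block verification improves on the first row on average, but it has no comparable guarantee.

## 6 Conclusion

Certain acceptance of one token extends to a guarantee for whole texts, at a speed given exactly by a ratio involving Rényi divergences. Our model counts calls without limiting the length of scored strings, and the lower-order terms may be large. The exact capacity for a fixed segment length remains open. So does the exact exponent of $\Pr(T>rN)$, which the exponential moments need not determine.

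## A Proof of Lemma 1

Let $\rho(v)$ be the reciprocal of the largest value of $W$ on the prefixes of $v$, including $v$ and the empty string. Give each complete string $v$ one child $v\bot$, with $\nu(v\bot)=\nu(v)$ and $\rho(v\bot)=0$. Define the nonnegative numbers

$$\mathrm{pass}(v)=\mu(v)-\nu(v)\rho(v),\qquad \mathrm{stop}(v)=\sum_c\nu(vc)\big(\rho(v)-\rho(vc)\big).$$

Their sum is $\mu(v)$ if $v$ is complete, and $\sum_c\mathrm{pass}(vc)$ otherwise.

*Scan* a draft from its end towards the empty string, stopping at $v$ with probability $\mathrm{stop}(v)/(\mathrm{stop}(v)+\mathrm{pass}(v))$. By induction from the leaves, the scan of a random draft reaches $v$ with probability $\mathrm{stop}(v)+\mathrm{pass}(v)$. It therefore stops there with probability $\mathrm{stop}(v)$. It always stops, because $\mathrm{pass}$ vanishes at the empty string.

After stopping at $v$, draw a symbol $c$ and a *mark* $U$ with joint density proportional to $\nu(vc)\mathbf 1\{\rho(vc)<u\le\rho(v)\}$. Return $O=vc$. Then

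$$\Pr(O=vc,\ U\in du)=\nu(vc)\,\mathbf 1\{\rho(vc)<u\le\rho(v)\}\,du.\tag{4}$$

For each $u\in(0,1]$, every complete string followed by $\bot$ has exactly one prefix satisfying this indicator. Thus $U$ is uniform, and given $U=u$, the string $O$ is a $\nu$-sample stopped when $\rho$ first falls below $u$.

Scan $K$ independent drafts, keep the result with the smallest mark $U$, and take $\log(1/U)$ as the gain. The choice depends only on the marks, which proves the lemma. ∎

## B Proof of Theorem 1

### B.1 Achievability: proof of Lemma 2

Label the whole string as one segment, with bit $Z$, and put $\nu_j=\tilde\mu(\cdot\mid Z=j)$. By (3), we must sample $y\nu_1+(1-y)\nu_0$.

Apply the scan to $(\tilde\mu,\nu_1)$. A *candidate* is a triple $(U,O,X)$ of mark, returned prefix and draft. Let $\Pi_u$ be the law of $(O,X)$ given $U=u$. Under it, $O$ follows (4), and $X$ has the law of a draft conditioned on its scan stopping at the parent of $O$.

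Here $W\le1/x$, with equality on complete strings with $Z=1$. Hence $U\le x$ exactly when the draft has $Z=1$. It follows that the draft has law $\nu_1$ under every $\Pi_u$ with $u\le x$. It has law $\nu_0$ when $u$ is uniform on $(x,1]$.

**Refining a candidate.** Start from $(u,o,X)$. With probability $1-\rho(o)/u$, keep $(o,X)$ and draw a new mark uniformly from $(\rho(o),u]$. Otherwise, draw a fresh draft from $\tilde\mu(\cdot\mid o)$ and scan it.

In the second case, $o$ is a record of $W$, so $\tilde\mu(o)=\nu_1(o)\rho(o)$ and $\mathrm{pass}(o)=0$. A draft therefore passes through $o$ exactly when its scan stops at $o$ or at an extension of $o$. Conditioning (4) on this event and combining the two cases gives two facts:

- The new mark $u'$ is uniform on $(0,u]$, whatever $(o,X)$ is.
- Given $u'$, the new prefix is $o$ extended under $\nu_1$ until $\rho<u'$.

In both cases the draft has the stated law given its stopping node. Thus refinement maps $\Pi_u$ to $\Pi_{u'}$.

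The first call creates $K$ independent candidates. Each later call creates $K$ independent refinements of the latest candidate with the smallest mark. Write $U_{i,k}$ for the marks of call $i$, and put $u_i=\min_kU_{i,k}$ and $u_0=1$. The marks of $R$ calls have joint density

$$\prod_{i=1}^R u_{i-1}^{-K}\,\mathbf 1\Big\{\max_kU_{i,k}\le u_{i-1}\Big\}.\tag{5}$$

Given all marks, a candidate with mark $u$ has law $\Pi_u$. Also, $u_R$ has the law of $e^{-L_R}$. The function

$$F(s)=\Pr(u_R>s)=\mathbb E\big(1-se^{L_{R-1}}\big)_+^K$$

is convex, and $F(1)=0$.

**Selecting when $u_R>x$.** We use Artstein's (1983) theorem. A random nonempty closed subset $\mathcal U$ of a compact interval has a randomized selection with law $\lambda$ if and only if $\Pr(\mathcal U\subseteq A)\le\lambda(A)$ for every closed $A$.

Let $\mathcal U$ be the set of marks, and let $A\subseteq[x,1]$ be closed with Lebesgue measure $z-x$. The map $u\mapsto x+|A\cap[x,u]|$ carries Lebesgue measure on $A$ to that on $[x,z]$. It is nondecreasing and moves no point upward, so applying it to every mark cannot decrease (5). By scaling and then convexity,

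$$\Pr(\mathcal U\subseteq A)\le\Pr(\mathcal U\subseteq[x,z])=z^KF(x/z)\le F(x)\frac{z-x}{1-x}.$$

Conditionally on $u_R>x$, we can therefore select a mark that is uniform on $(x,1]$, using only the marks and fresh randomness. Its draft has law $\nu_0$.

After $R$ calls we thus hold a $\nu_0$-sample with probability $F(x)$, and a $\nu_1$-sample otherwise.

- If $F(x)\le1-y$, randomize in advance between this procedure and a single evaluated draft. The latter has $Z=0$ with probability $1-x>1-y$, so a suitable mixture gives exactly $1-y$.
- If $F(x)>1-y$, keep the $\nu_0$-sample with probability $(1-y)/F(x)$. If it is discarded, refine until a mark is at most $x$ and output that draft.

Both samplers are exact, and $\Pr(T>R)\le(F(x)-1+y)_+$. ∎

### B.2 Converse

**A random target.** Fix $J$, and put $g=x^{1/J}$ and $\xi=\log(1/g)$. Let $p$ be uniform. Declare each nonempty string *good* independently with probability $g$. For a text, let $Z_i=1$ if all $J$ prefixes ending in segment $i$ are good.

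Let $w'=1+(1-\zeta)(w-1)$ on $\{0,1\}$, for a small $\zeta>0$. Let $\phi_i(v)$ be the conditional mean of $w'(Z_i)$ given the statuses along $v$. When the next token lies in segment $i$, set

$$q(c\mid v)=\frac{\phi_i(vc)}{|\Omega|\,n_v\,\phi_i(v)},$$

where $n_v$ normalizes. As soon as $|\log n_v|>\zeta'$, use uniform conditionals instead for the rest of that segment.

The ratios telescope and $w'$ lies strictly between $a$ and $b$. So for small enough $\zeta'$, the pair is always admissible. As $|\Omega|\to\infty$, Hoeffding's inequality and a union bound show that, with probability tending to one, every node has a fraction $g+o(1)$ of good children. The law of $Z$ under $q$ then tends to $(w'P)^N$, which tends to $Q^N$ as $\zeta\to0$.

**Progress per call.** Let $f\ge0$ be increasing on $\{0,1\}^N$, with $P^N$-mean one. Let $M(v)$ be the conditional mean of $f(Z)$ given the statuses along $v$. It is increasing in those statuses, and $M(vc)\le M(v)/g$.

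Reveal to the sampler the statuses of all children of evaluated nodes. These determine the answers to its calls. Let $B_i$ be the maximum of $M$ over the empty string and the nodes revealed in the first $i$ calls, so that $B_0=1$.

Condition on everything before call $i$. Along each submitted string, $M$ is at most $B_{i-1}$ on the revealed part and is a nonnegative martingale afterwards. By the maximal inequality, for $\lambda\ge0$ it stays at most $B_{i-1}e^\lambda$ with probability at least $1-e^{-\lambda}$.

These $K$ events are decreasing in the independent unrevealed statuses. By Harris's inequality, they all hold with probability at least $(1-e^{-\lambda})^K$. Thus $\log(B_i/B_{i-1})$ is conditionally stochastically dominated by $\Lambda+\xi$.

On an enlarged space, we obtain independent copies of $\Lambda$, each independent of everything before its call, with $\log B_i\le L_i+i\xi$. The count $T$ is a stopping time. The output is a child of an evaluated node, so its bits satisfy

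$$\log f(Z)\le L_T+T\xi.\tag{6}$$

Taking $f=\mathbf 1_{A_k}/P^N(A_k)$ gives

$$\Pr(T\le R,\ Z\in A_k)\le\Pr\Big(L_R+R\xi\ge\log\frac1{P^N(A_k)}\Big).\tag{7}$$

Add $\Pr(Z\notin A_k)$ and let $|\Omega|\to\infty$, $\zeta\to0$ and $J\to\infty$, in this order. The worst target is at least as hard as the average one, so (2) follows. Lemma 2 gives equality for $N=1$. ∎

## C Proof of Theorems 2 and 3

### C.1 Converse

Use the target of Appendix B.2. Fix $t<1$ with $t\ne0$ and $\kappa(t)>-\gamma$. Put $\bar L_i=L_i+i\xi$ and $\bar\kappa=\kappa(t)+t\xi$, with $J$ large enough that $\bar\kappa>-\gamma$. Define

$$\theta=\frac1{1+\bar\kappa/\gamma},\qquad t'=\theta t,\qquad \alpha=\frac1{1-t'},\qquad f=\frac{w^\alpha}{\mathbb E_{P^N}w^\alpha}.$$

Direct calculation gives $\mathbb E_{Q^N}f^{t'}=e^{t'ND(t')}$.

Suppose first that $\gamma=\infty$ and $T\le R$. By (6), $f(Z)\le e^{\bar L_R}$. Take $t$-th moments, and let $|\Omega|\to\infty$ and $\zeta\to0$. For either sign of $t$ and every $J$, we get

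$$ND(t)\le R\,\big(C(t)+J^{-1}\log(1/x)\big).\tag{8}$$

Now let $\gamma<\infty$, and assume $\mathbb Ee^{\gamma T}<\infty$. The stopped martingale $G=e^{t\bar L_T-T\bar\kappa}$ satisfies

$$e^{t'\bar L_T}=G^\theta\,(e^{\gamma T})^{1-\theta},$$

because $\theta\bar\kappa=(1-\theta)\gamma$.

- If $t>0$, then $0<\theta<1$ and $\mathbb EG\le1$. Hölder's inequality and (6) give $\mathbb Ef(Z)^{t'}\le(\mathbb Ee^{\gamma T})^{1-\theta}$.
- If $t<0$, then $\theta>1$. The martingale is dominated by $e^{\gamma T}$, so $\mathbb EG=1$. Apply Hölder's inequality to $G=(e^{t'\bar L_T})^{1/\theta}(e^{\gamma T})^{1-1/\theta}$. With (6), this gives $\mathbb Ef(Z)^{t'}\ge(\mathbb Ee^{\gamma T})^{1-\theta}$.

Take logarithms, divide by $\theta\bar\kappa$, and pass to the same limits. In both cases,

$$R_N^\star(\gamma)\ge\frac{ND(t')}{C(t)+\xi}.$$

Letting $J\to\infty$ here and in (8) proves both converses. The value $t=0$ follows by continuity.

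### C.2 Proof of Lemma 3

**The mixture.** On $\{0,1\}^n$, put $w_k=b^ka^{n-k}$ and $\lambda_k=\log(1/P^n(A_k))$. For $k\ge1$, put $\omega_k=(w_k-w_{k-1})P^n(A_k)$. Then

$$w=a^n+\sum_{k\ge1}\omega_ke^{\lambda_k}\mathbf 1_{A_k},\qquad \sum_{i\ge k}\omega_i=\mathbb E_{P^n}(w-w_{k-1})_+\le Q^n(A_k).$$

Let $\delta=a^n/(2-2a^n)$, which is at most one for large $n$. Set $\pi_0=a^n/2$ and $h_0=1$. For $k\ge1$, set

$$\pi_k=(1+\delta)\omega_k,\qquad h_k=\frac{\delta+e^{\lambda_k}\mathbf 1_{A_k}}{1+\delta}.$$

This proves part 1, with $\ell_k\le\lambda_k$. For $k\ge1$ we also have

$$\sum_{i\ge k}\pi_i\le2Q^n(A_k),\qquad\sum_{i<k}\pi_i\ge\tfrac12Q^n(A_k^c).\tag{9}$$

**The stopping time.** Let $I(m)=\sup_{t<1}(tm-\kappa(t))$, and define

$$\sigma=n^2\wedge\min\{j\ge1:\ j\ge nr+jI(L_j/j)/\gamma\}.$$

For $\gamma=\infty$ and large $n$, this is $\lceil nr\rceil$. Otherwise, the two-sided Chernoff bound gives $\Pr(\sigma>j)\le2e^{-\gamma(j-nr)}$. Hence $\mathbb Ee^{\gamma\sigma}\le2n^2e^{\gamma(nr+1)}$, which proves part 2.

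**The comparison.** We claim that for large $n$, each $1\le k\le n$ satisfies

$$\Pr(L_\sigma\ge\lambda_k)\ge2Q^n(A_k)\quad\text{or}\quad\Pr(L_\sigma<\lambda_k)\le\tfrac12Q^n(A_k^c).\tag{10}$$

By (9), either alternative gives $\sum_{i\ge k}\pi_i\le\Pr(L_\sigma\ge\lambda_k)$. The quantile coupling then has $\lambda_\tau\le L_\sigma$, which proves part 3.

If the claim fails, it fails along a subsequence with $k/n\to s\in[0,1]$. Write $d$ for binary relative entropy, and put

$$\lambda=\lim\lambda_k/n=d(\max(s,x)\,\|\,x),\qquad \mathcal E=d(s\,\|\,y).$$

For $u<1$, let $s_u$ be the mean of the Bernoulli law proportional to $Pw^{1/(1-u)}$. Expanding the logarithms gives

$$u\,d(s\|x)-d(s\|y)=uD(u)-(1-u)\,d(s\|s_u).\tag{11}$$

*Case $s>y$.* Here $0<\mathcal E<\lambda$ and $Q^n(A_k)=e^{-n\mathcal E+o(n)}$. The function $I(m)/m$ is continuous and strictly increasing from $0$ to $1$ on $m\ge\mathbb E\Lambda$. Choose $m$ with $\lambda I(m)/m=\mathcal E$, and choose $t\in(0,1)$ with $I(m)=tm-\kappa(t)$. By (11) with $u=t_\gamma$,

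$$\frac\lambda m\Big(1-\frac{I(m)}\gamma\Big)=\frac{t\lambda-(1+\kappa(t)/\gamma)\mathcal E}{\kappa(t)}\le\frac{D(t_\gamma)}{C(t)}<r.$$

Decrease $m$ slightly. The left side stays below $r$, and now $\lambda I(m)/m<\mathcal E$.

Put $j_0=\lceil\lambda_k/m\rceil$, and consider the event that $L_j\ge jm$ for all $j\le j_0$. On this event $I(L_j/j)\ge I(m)$, so for large $n$ we have $\sigma\ge j_0$ and hence $L_\sigma\ge\lambda_k$.

Whenever $L_{j_0}\ge j_0m$, some cyclic shift of the first $j_0$ gains lies in this event. By Cramér's theorem,

$$\Pr(L_\sigma\ge\lambda_k)\ge j_0^{-1}\Pr(L_{j_0}\ge j_0m)=e^{-n\lambda I(m)/m+o(n)}.$$

So the first alternative in (10) holds eventually.

*Case $s\le y$.* Here $Q^n(A_k^c)\ge e^{-n\mathcal E+o(n)}$. Take $t<0$ with $\kappa(t)>-\gamma$, and put $\Xi=tL_\sigma-\sigma\kappa(t)$. Optional stopping gives $\mathbb Ee^\Xi=1$.

If $\sigma<n^2$, then $\sigma\ge nr+\Xi/\gamma$. If also $L_\sigma<\lambda_k$, then

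$$\Xi\ge t\lambda_k-\kappa(t)(nr+\Xi/\gamma),\quad\text{that is,}\quad\Xi\ge t_\gamma\big(\lambda_k-nrC(t)\big).$$

Markov's inequality, applied also to the case $\sigma=n^2$, gives

$$\Pr(L_\sigma<\lambda_k)\le e^{-t_\gamma(\lambda_k-nrC(t))}+e^{\lambda_k+n^2\kappa(-1)}.$$

The last term is superexponentially small. It remains to find $t$ with $t_\gamma(\lambda-rC(t))>\mathcal E$.

- If $s=y$, then $\mathcal E=0$ and $\lambda=D(0)<rC(0)$. Take $t$ near zero.
- If $x<s<y$, note that $t_\gamma$ covers $(-\infty,0)$, so we can choose $t$ with $s_{t_\gamma}=s$. Then (11) gives $\mathcal E=t_\gamma(\lambda-D(t_\gamma))<t_\gamma(\lambda-rC(t))$.
- If $s\le x$, then $\lambda=0$. The quantity $-rt_\gamma C(t)=-r\kappa(t)/(1+\kappa(t)/\gamma)$ tends to infinity as $\kappa(t)\downarrow-\gamma$.

So the second alternative in (10) holds eventually. Both cases contradict the choice of subsequence. ∎

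### C.3 Analysis of Algorithm 1

**Exactness.** By Lemma 1, each gain has the law of $\Lambda$ whatever happened earlier. We may therefore regard all gains, and all coins used for the indices, as drawn in advance. Each continuation is then drawn from its conditional law in Lemma 1. The pairs $(\sigma_i,\tau_i)$ of successive stages are independent and identically distributed.

Condition on the gains and coins, and let

$$\nu_\tau=h_{\tau_1}\cdots h_{\tau_{N'}}\,w(\text{remainder bits})\,\tilde p.$$

Under $\tilde p$, later bits are independent of earlier blocks. So the marginal of $\nu_\tau$ on the first $i-1$ blocks is the target used in stage $i$. Every call thus extends the committed prefix under $\nu_\tau$ up to a stopping time, and Lemma 2 completes it under $\nu_\tau$.

The output has conditional law $\nu_\tau$. Averaging over the independent indices gives $w(Z)\tilde p$, whose token marginal is $q$ by (3).

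**Unfinished work.** Let $\beta$ be the logarithm of the largest likelihood ratio of the released but uncommitted part, conditional on the committed prefix. A call either completes that part or lowers $\beta$ by at least its gain. Releasing block $i$ adds $\ell_{\tau_i}$.

Let $S_i\ge\ell_{\tau_i}$ be the total gain in stage $i$. The values of $\beta$ after successive stages satisfy

$$\beta_i\le(\beta_{i-1}-S_i)_++\ell_{\tau_i}\le\max\{\beta_{i-1},\ell_{\tau_i}\}.$$

Since $\beta_0=0$, we have $\beta_i\le\ell_n$ for all $i$.

Each released block not yet entered contributes its full $\ell_{\tau_i}$ to $\beta$, and a partly committed block contributes a nonnegative amount. So at the end, at most $\ell_n/\ell_1$ unentered blocks have a nonzero index. The other unentered blocks have density one.

Every $h_k$ lies in $[\delta/(1+\delta),e^{\ell_n}]$, and the remainder has density in $[a^n,b^n]$. The final conditional likelihood ratio therefore lies in an interval $[a_0,b_0]$ with $0<a_0<1<b_0$, depending only on $a,b,n$. Apply Lemma 2 with this interval. Since $L_R\to\infty$ in probability, some fixed number $R_0$ of calls always suffices, independently of $N,J,\Omega,p,q$.

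Consequently $T\le\sigma_1+\dots+\sigma_{N'}+R_0$, and Lemma 3 gives

$$\limsup_{N\to\infty}R_N^\star(\gamma)/N\le r+O(\log n/n).$$

Let $n\to\infty$ and $r\downarrow r^\star(\gamma)$. ∎

## D Proofs of Corollary 1 and Proposition 1

**Corollary 1.** Put $m=\log(1/\varepsilon)$. Here $x=1/(1+e^\varepsilon)$, and

$$H(\alpha):=(\alpha-1)D_\alpha=\log\cosh\big((\alpha-\tfrac12)\varepsilon\big)-\log\cosh(\varepsilon/2).$$

Since $H(0)=H(1)=0$ and $H''\le\varepsilon^2$, we have $D_\alpha\le\alpha\varepsilon^2/2$. Also $C_\alpha\ge\alpha\log\alpha/(\alpha-1)$, its value for $K=1$. For $\alpha\le1/\varepsilon$, these bounds give

$$\frac{C_\alpha}{D_\alpha}\ge\frac{2\log\alpha}{(\alpha-1)\varepsilon^2}\ge\frac{2m}{\varepsilon}\ge\frac{m+\log m}{\varepsilon}.$$

For $z=\alpha\varepsilon\ge1$, we have $H(\alpha)\le\log\cosh z\le z-\frac12$. Therefore

$$\varepsilon\frac{C_\alpha}{D_\alpha}\ge\frac{z(m+\log z)}{z-1/2}\ge m+\log z+\frac m{2z}\ge m+\log m.$$

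Theorem 2 now gives the lower bound.

For the upper bound, use (8) with $J=1$, $\xi=\log(1+e^\varepsilon)$ and $\alpha=m/\varepsilon$. Since $\kappa(1-1/\alpha)\le\log(K\alpha)$ and $H(\alpha)\ge\alpha\varepsilon-\xi$,

$$\frac NR\le\frac{m+\log m+\log K+\xi}{\varepsilon(1-\xi/m)}=\frac{m+\log m+\log(4K)+o(1)}\varepsilon.\qquad∎$$

**Proposition 1.** Only the converses need proof. Suppose a sampler is valid and uses at most $R$ calls under the extra promise. On other targets, cut it off after $R$ calls.

Modify the target of Appendix B.2 by starting each segment with an extra uniform token. Declare each string ending in such a token *active* independently with probability $\delta$. After an active token, use the earlier construction. After an inactive one, put $q=p$ on the segment and set $Z_i=0$.

Let $\Psi(\delta)$ be the probability that the sampler returns an evaluated text with $Z\in A_k$. The sampler reads at most $KRN$ activity indicators, and those of an evaluated text are among them. So $\Psi$ is a polynomial of degree at most $KRN$.

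Let $y'=xw'(1)$. For $\delta<\min(\eta,1)$, the extra promise holds with probability tending to one as $|\Omega|\to\infty$. Hence

$$\Psi(\delta)\longrightarrow\Pr\big(\mathrm{Bin}(N,\delta y')\ge k\big).$$

The limit is a polynomial in $\delta$. Polynomials of bounded degree that converge on an interval converge everywhere, so the same limit holds at $\delta=1$.

At $\delta=1$, inequality (7) applies, because its proof did not use exactness. Letting $\zeta\to0$ and $J\to\infty$ gives, for every $k$,

$$Q^N(A_k)\le\Pr\Big(L_R\ge\log\frac1{P^N(A_k)}\Big).$$

For $N=1$, this is the criterion in Theorem 1.

For general $N$, take $f=w^\alpha/\mathbb E_{P^N}w^\alpha$. Each nonempty set $\{f\ge e^\lambda\}$ is some $A_k$, and it has $P^N$-probability at most $e^{-\lambda}$. Thus $\log f$ under $Q^N$ is stochastically dominated by $L_R$. Taking moments as in Appendix C.1 gives $ND_\alpha\le RC_\alpha$. ∎
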